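\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\textup{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bs}{B^{\star}}
\newcommand{\as}{a^{\star}}
\newcommand{\bs}{b^{\star}}
\newcommand{\hs}{\hat{\sigma}_4}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\let\epsilon=\varepsilon

\title{A Short Proof of the Landscape Design Theorem\\ for One-hidden-layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $x$ be Gaussian and let $y=a^\top\sigma(Bx)+\xi$, with $a$ positive and $B$ orthogonal. Ge, Lee and Ma constructed a quartic objective $G(\cdot)$ for learning $B$ from such data. We give a short, self-contained proof of their main theorem:

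\smallskip
\noindent 1. The local minima of $G$ are the true weights, up to order, signs and a fixed scaling.\\
2. At every other critical point the curvature is negative, with an explicit bound.\\
3. An approximate local minimum has parameter error linear in the norm of its gradient.

\smallskip
\noindent The three statements follow together from one lower bound on the derivatives of $G$ with respect to the squared coordinates. The argument also allows a wider range of regularization parameters and removes the condition number of $a$ from the curvature bound.
\end{abstract}

\section{Introduction}

A common way to justify gradient methods on a non-convex objective is to show that every approximate local minimum lies near a global one. Ge, Lee and Ma~\cite{GLM} designed an objective with this property for one-hidden-layer neural networks. Their objective has $2^d d!$ isolated minima, and their analysis reaches them in stages. It bounds the small entries of each row, bounds the row norms on both sides, excludes collisions between rows, and then makes a second pass to sharpen the error.

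How much of this work is needed? We show that it is enough to prove two inequalities at an approximate local minimum:

\smallskip
\noindent [a] no row is much shorter than a unit vector;

\smallskip
\noindent [b] outside one permutation pattern, the objective increases at a definite rate in the square of each coordinate.

\smallskip
\noindent The first comes from the pigeonhole principle, and the second follows from it in one line. Inequality [b] excludes collisions and gives the final error bound at the same time.

\subsection{Setup}

The input is $x\sim\mathcal N(0,\Id_{d\times d})$ and the label is
\begin{align}
y={\as}^\top\sigma(\Bs x)+\xi,\qquad \E[\xi\mid x]=0 .
\end{align}
As in the main theorem of~\cite{GLM}, the matrix $\Bs\in\R^{d\times d}$ is orthogonal and $\as\in\R^d$ has positive entries. The activation $\sigma$ acts entrywise and is square-integrable for the Gaussian measure. It enters only through its fourth Hermite coefficient
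\[
\hs=\tfrac1{\sqrt{24}}\,\E_{t\sim\mathcal N(0,1)}[\sigma(t)H_4(t)],\qquad H_4(t)=t^4-6t^2+3,
\]
which we assume is nonzero. For ReLU, $\hs=-1/\sqrt{48\pi}\approx-0.081$.

\subsection{Our contributions}

We prove \cite[Theorem 2.3]{GLM}, including its quantitative parts, as Theorem~\ref{thm:main} below. The printed statement needs a few corrections, which are listed in Section~\ref{sec:compare}.

The original landscape analysis consists of four lemmas and two propositions \cite[Section 5]{GLM}. Ours consists of three steps of a paragraph each, after which the error is read off from the gradient. It does without the case analysis for two-sided norm bounds (their Lemma 5.3), the Hessian computation that compares two columns (Lemma 5.4), and the bootstrapping of a weak error bound into a linear one (Lemma 5.5). We also obtain the analytic formula for $G$ from one Gaussian identity, with no series expansions.

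The shorter proof gives somewhat more. The weight $\mu$ of the fourth-power regularizer need not decrease with the condition number $\kappa^\star$ of $\as$, and for a given $\mu$ the curvature bound improves by a factor of $\kappa^\star$.

\subsection{Related work}

The closest work is~\cite{GLM} itself, which builds on the analysis of orthogonal tensor decomposition by Ge et al.~\cite{GHJY}. We keep several of its ideas: varying one row at a time, testing the Hessian on a two-coordinate vector orthogonal to that row (their Lemma 5.2), looking at an unoccupied column (Proposition 5.6), and solving the first-order condition for the dominant entry (Proposition 5.7). The main change is the role of the unoccupied column. There it supplies an escape direction once a collision has been assumed. Here it supplies inequality [a] for every row, and collisions are then excluded by the first-order condition alone.

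Gao et al.~\cite{GMOV} extend the theorem to other input distributions, with a proof that they describe as inspired by the original one. The survey of Ma~\cite{Ma} treats the simpler objective that finds a single tensor component. Boumal~\cite{Bou} and Jin~\cite{Jin} classify the local maxima of the entrywise $\ell_4$ norm on the orthogonal group, a different problem in which the constraint already prevents collisions. We know of no earlier simplification of the proof in~\cite{GLM}.

Our bookkeeping follows a standard principle for squared variables: second-order conditions in the original variables give sign conditions on the derivatives with respect to their squares. See Li et al.~\cite{LMY} and Ding and Wright~\cite{DW}. The representation of Hermite polynomials by complex Gaussians in Section~\ref{sec:formula} is classical. Our proofs invoke no result from the papers above.

\subsection{Notations}

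The rows of $B$ and $\Bs$ are $b_j^\top$ and ${\bs_i}^\top$. Indices range over $[d]$, and a sum over pairs $j\ne k$ counts ordered pairs. Subscripts $\min$ and $\max$ denote the extreme entries of a vector, and $\kappa^\star=\as_{\max}/\as_{\min}$. We write $|E|_\infty$ for the largest absolute value of an entry of $E$. The norm $\norm{\cdot}$ is Euclidean for vectors and spectral for matrices. Gradients are measured in the spectral norm, so our results also hold when they are measured in the larger Frobenius norm $\norm{\cdot}_F$.

\section{Main Results}

\subsection{The landscape theorem}

The objective of~\cite{GLM} is the following function of $B\in\R^{d\times d}$:
\begin{align}
G(B)=\sign(\hs)\,\E\Big[y\sum_{j\ne k}\phi(b_j,b_k,x)-\mu\, y\sum_j\varphi(b_j,x)\Big]+\lambda\sum_j(\norm{b_j}^2-1)^2, \label{eqn:G}
\end{align}
where
\begin{align*}
\phi(v,w,x)&=\tfrac12\norm v^2\norm w^2+\inner{v,w}^2-\tfrac12\norm w^2(v^\top x)^2-\tfrac12\norm v^2(w^\top x)^2\\
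&\qquad-2\inner{v,w}(v^\top x)(w^\top x)+\tfrac12(v^\top x)^2(w^\top x)^2,\\
\varphi(v,x)&=\tfrac18\norm v^4-\tfrac14\norm v^2(v^\top x)^2+\tfrac1{24}(v^\top x)^4=\tfrac1{12}\phi(v,v,x).
\end{align*}

\begin{theorem}\label{thm:main}
Suppose $0<\mu\le1$ and $\lambda\ge\sqrt6\,|\hs|\as_{\max}$. Put
\[
s_i=\Big(1-\frac{\mu|\hs|\as_i}{2\sqrt6\,\lambda}\Big)^{-1/2},\qquad
\tau_0=\frac{\mu|\hs|\as_{\min}}{6d},\qquad
\epsilon_0=\frac{\tau_0}{3\sqrt{\kappa^\star d}},
\]
so that $s_i=1+O(\mu|\hs|\as_{\max}/\lambda)$.
\begin{enumerate}
\item The local minima of $G$ are exactly the matrices $PD\Bs$ with $P$ a permutation matrix and $D=\diag(\pm s_1,\dots,\pm s_d)$. All of them are global minima.
\item Every other critical point has $\lambda_{\min}(\nabla^2G(B))<-\tau_0$.
\item Let $\norm{\nabla G(B)}\le\epsilon$ and $\lambda_{\min}(\nabla^2G(B))\ge-\tau_0$. If $\epsilon\le\epsilon_0$, then $B=PD\Bs+E\Bs$ with $P,D$ as in bullet 1 and
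\[
|E|_\infty\le\frac{\epsilon}{|\hs|\as_{\min}} .
\]
The same bound holds for the Euclidean norm of each row of $E$. Whatever the value of $\epsilon$, the matrix $B$ is within Frobenius distance $5\sqrt d\,\epsilon/\epsilon_0$ of a global minimum.
\end{enumerate}
\end{theorem}

The proof starts from a closed form for $G$, the counterpart of \cite[Theorem 2.6]{GLM}.

\begin{theorem}\label{thm:formula}
With $\alpha_i=\sqrt6\,|\hs|\as_i$ and $\beta_i=\mu\alpha_i/12$,
\[
G(B)=\sum_i\alpha_i\sum_{j\ne k}\inner{\bs_i,b_j}^2\inner{\bs_i,b_k}^2-\sum_{i,j}\beta_i\inner{\bs_i,b_j}^4+\lambda\sum_j(\norm{b_j}^2-1)^2 .
\]
\end{theorem}

We prove Theorem~\ref{thm:formula} in Section~\ref{sec:formula} and Theorem~\ref{thm:main} in Section~\ref{sec:landscape}.

\subsection{Comparison with the original statement}\label{sec:compare}

\paragraph{Parameters.} The theorem in~\cite{GLM} assumes $\mu\le c/\kappa^\star$ and $\lambda\ge\as_{\max}/c$, and its curvature threshold is $c\min\{\mu\as_{\min}/(\kappa^\star d),\lambda\}$. Theorem~\ref{thm:main} covers these choices whenever $c\le\min\{|\hs|/6,\,1/(\sqrt6|\hs|)\}$. In particular, the suggested value $c=0.01$ works for $0.06\le|\hs|\le40$, which includes ReLU. The printed statement suppresses the dependence on $\hs$, but no single $c$ works for all activations (Appendix~\ref{sec:example}).

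\paragraph{The range of $\epsilon$.} The printed bullet 3 places no upper bound on $\epsilon$. Its proof assumes one \cite[Proposition 5.6]{GLM}, and that bound is smaller than our $\epsilon_0$. The dimension-free estimate on $E$ is false without such a bound (Appendix~\ref{sec:example}). The conclusion that $B$ is $O_d(\epsilon)$-close to a global minimum, with polynomial factors allowed, is proved here for all $\epsilon$.

\paragraph{Misprints.} The term $-2\inner{v,w}(v^\top x)(w^\top x)$ of $\phi$ has the sign given in \cite[Lemma 4.9]{GLM}, and the inequality in bullet 2 has the direction given in \cite[Theorem 5.1]{GLM}. Both appear reversed in their Section 2.2. Their closed form also has $2\hs$ where the computation gives $\hs$. Readers who take that closed form as the definition of $G$ should replace $\hs$ by $2\hs$ in Theorem~\ref{thm:main}, which then reproduces their value of $s_i$.

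\section{Overview: The Landscape in Squared Coordinates}

\subsection{Which quantity should we track?}

Theorem~\ref{thm:formula} says that $G(B)=g(B{\Bs}^\top)$, where
\begin{align}
g(B)=\sum_i\alpha_i\sum_{j\ne k}B_{ji}^2B_{ki}^2-\sum_{i,j}\beta_iB_{ji}^4+\lambda\sum_j(\norm{b_j}^2-1)^2 . \label{eqn:g}
\end{align}
This is a quadratic polynomial in the squares $B_{ji}^2$. Half of its derivative with respect to $B_{ji}^2$ is
\begin{align}
M_{ji}=\alpha_i\sum_{k:\,k\ne j}B_{ki}^2-\beta_iB_{ji}^2+\lambda(\norm{b_j}^2-1). \label{eqn:M}
\end{align}
The gradient, and the diagonal block of the Hessian that belongs to row $j$, are
\begin{align}
\frac{\partial g}{\partial B_{ji}}=4M_{ji}B_{ji},\qquad
\nabla^2_{b_j}g=4\diag\big(M_{ji}-2\beta_iB_{ji}^2\big)_{i\in[d]}+8\lambda\, b_jb_j^\top . \label{eqn:derivatives}
\end{align}

\subsection{Why is a local minimum a scaled permutation?}

Suppose $0<\beta_i<\alpha_i$ and let $B$ be an exact local minimum of $g$. By~\eqref{eqn:derivatives}, $M_{ji}=0$ where $B_{ji}\ne0$, and $M_{ji}\ge0$ where $B_{ji}=0$. Each nonzero entry of $b_j$ thus gives a negative entry of the diagonal matrix in~\eqref{eqn:derivatives}. A rank-one term can compensate for only one of these, so each row has at most one nonzero entry.

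For each $j$, the other $d-1$ rows therefore leave some column $i$ unused. In that column $0\le M_{ji}\le\lambda(\norm{b_j}^2-1)$, so every row has norm at least $1$. Now if a column had two nonzero entries, the one of smaller magnitude would satisfy $M_{ji}\ge(\alpha_i-\beta_i)B_{ji}^2>0$, which is impossible. Hence $B$ is a scaled permutation matrix.

Section~\ref{sec:landscape} runs the same argument with ``nonzero'' replaced by ``above a threshold''.

\section{Analytic Formula for $G(\cdot)$}\label{sec:formula}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Let $x'$ be an independent copy of $x$ and put $z=x+\mathrm{i}x'$. Expanding the product and using $\E[(v^\top x')^2(w^\top x')^2]=\norm v^2\norm w^2+2\inner{v,w}^2$ gives
\[
\phi(v,w,x)=\tfrac12\,\E_{x'}\big[(v^\top z)^2(w^\top z)^2\big].
\]
For a unit vector $u\in\R^d$, write $z=(u^\top z)u+z_\perp$. The vector $z_\perp$ is independent of $u^\top z$ and has the same law as $e^{\mathrm{i}\theta}z_\perp$ for all real $\theta$. So every non-constant monomial in its coordinates has mean zero, and averaging over $z_\perp$ amounts to setting $z_\perp=0$. Since $u^\top x$ is the real part of $u^\top z$ and $\E_{x'}[(u^\top z)^4]=H_4(u^\top x)$, we get
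\[
\E\big[\sigma(u^\top x)\phi(v,w,x)\big]=\tfrac12\inner{u,v}^2\inner{u,w}^2\,\E\big[\sigma(u^\top x)(u^\top z)^4\big]=\sqrt6\,\hs\inner{u,v}^2\inner{u,w}^2 .
\]
Apply this in~\eqref{eqn:G} with $u=\bs_i$, recalling that $\varphi(v,x)=\phi(v,v,x)/12$ and $\E[\xi\mid x]=0$.
\end{proof}

\section{Landscape of $G(\cdot)$}\label{sec:landscape}

We analyze the function $g$ of~\eqref{eqn:g} for general weights, and specialize to $G$ at the end.

\begin{theorem}\label{thm:general}
Suppose $0<\beta_i<\min\{\alpha_i,\lambda\}$ for all $i$. Put $s_i=(1-\beta_i/\lambda)^{-1/2}$ and
\[
\eta=\min_i\big(\min\{\alpha_i,\lambda\}-\beta_i\big),\qquad
\tau=\frac\eta d\,\min_i\frac{\beta_i}{\alpha_i},\qquad
\epsilon_1=\tau\sqrt{\frac{\eta}{4d\alpha_{\max}}}.
\]
\begin{enumerate}
\item The local minima of $g$ are exactly the matrices $P\diag(\pm s_1,\dots,\pm s_d)$ with $P$ a permutation matrix. All of them are global minima.
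\item Every other critical point has $\lambda_{\min}(\nabla^2g(B))<-\tau$.
\item If $\norm{\nabla g(B)}\le\epsilon\le\epsilon_1$ and $\lambda_{\min}(\nabla^2g(B))\ge-\tau$, then $B=PD+E$, where $P$ is a permutation matrix, each row of $E$ has norm at most $\epsilon/\eta$, and $D$ is diagonal with
\[
-\frac{\epsilon}{2\lambda}-\Big(1+\frac{\alpha_i}\lambda\Big)\frac{\epsilon^2}{\eta^2}\le\frac{D_{ii}^2}{s_i^2}-1\le\frac\epsilon{2\lambda}.
\]
\end{enumerate}
\end{theorem}

Note that $\eta<\min\{\alpha_i,\lambda\}$ and $\tau<\eta/d$. Fix $B$ satisfying the hypotheses of bullet 3. Call the entry $B_{ji}$ \emph{heavy} if $\alpha_iB_{ji}^2>\eta/(4d)$, and \emph{light} otherwise. The squares of the light entries in a row sum to at most $1/4$. A heavy entry has $|B_{ji}|>\epsilon_1/\tau$, while $4|M_{ji}B_{ji}|\le\epsilon_1$ by~\eqref{eqn:derivatives}. Together with the definition of $\tau$, this gives
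\begin{align}
|M_{ji}|\le\tau/4<\beta_iB_{ji}^2\qquad\text{at every heavy entry.} \label{eqn:first}
\end{align}
The Hessian hypothesis, restricted to row $j$, reads
\begin{align}
\diag\big(M_{ji}+\tau/4-2\beta_iB_{ji}^2\big)_{i\in[d]}+2\lambda\, b_jb_j^\top\succeq0 . \label{eqn:second}
\end{align}

\subsection{Step 1: A Single Row}

\begin{lemma}\label{lem:row}
If row $j$ has a heavy entry, then it has only one, and $M_{ji}+\tau/4\ge0$ for all $i$.
\end{lemma}

\begin{proof}
The diagonal matrix in~\eqref{eqn:second} has at most one negative entry. Otherwise a nonzero vector supported on two such coordinates and orthogonal to $b_j$ would violate~\eqref{eqn:second}. By~\eqref{eqn:first}, each heavy entry of the row produces a negative entry. So the heavy entry is unique, and $M_{ji}+\tau/4\ge2\beta_iB_{ji}^2\ge0$ at the other positions. At the heavy position the claim is part of~\eqref{eqn:first}.
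\end{proof}

\subsection{Step 2: A Free Column for Every Row}

The next lemma is inequality [a] of the introduction.

\begin{lemma}\label{lem:free}
Every row $j$ satisfies $\lambda(\norm{b_j}^2-1)\ge-\eta/4$ and has a heavy entry, whose square is at least $1/2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:row}, the other rows have at most $d-1$ heavy entries in total. Choose a column $i$ containing none of these. By~\eqref{eqn:M} and $\tau<\eta/d$,
\begin{align}
M_{ji}+\frac\tau4\le\frac{(d-1)\eta}{4d}+\lambda(\norm{b_j}^2-1)+\frac\tau4\le\frac\eta4+\lambda(\norm{b_j}^2-1). \label{eqn:free}
\end{align}
The $(i,i)$ entry of~\eqref{eqn:second} now gives $0\le\eta/4+\lambda(3\norm{b_j}^2-1)$. Since $\eta<\lambda$, we get $\norm{b_j}^2>1/4$, so row $j$ has a heavy entry. By Lemma~\ref{lem:row} the left side of~\eqref{eqn:free} is then nonnegative, which proves the stated inequality. In particular $\norm{b_j}^2\ge3/4$, and the light entries account for at most $1/4$ of this.
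\end{proof}

\subsection{Step 3: All the Rows Together}

We can now prove inequality [b].

\begin{proposition}\label{prop:margin}
Each row and each column has exactly one heavy entry, and $M_{ji}\ge\eta/4$ at every light entry.
\end{proposition}

\begin{proof}
Take a column $i$ that contains a heavy entry, and let $B_{ki}$ have the largest absolute value in that column. By~\eqref{eqn:M} and Lemma~\ref{lem:free}, for every $j\ne k$,
\[
M_{ji}\ge(\alpha_i-\beta_i)B_{ki}^2-\eta/4\ge\eta/2-\eta/4=\eta/4 .
\]
Since $\eta>\tau$, equation~\eqref{eqn:first} shows that these entries $B_{ji}$ are light. Thus the $d$ heavy entries, one from each row, lie in distinct columns. Every column therefore contains one, and the display covers all light entries.
\end{proof}

It remains to read off the two theorems.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Write $B=PD+E$, where $PD$ consists of the heavy entries and $E$ of the light ones. Proposition~\ref{prop:margin} and~\eqref{eqn:derivatives} give $|E_{ji}|\le|\partial g/\partial B_{ji}|/\eta$. Hence each row and each column of $E$ has norm at most $\epsilon/\eta$. At a heavy entry $B_{ji}=D_{ii}$ we have $|M_{ji}|\le\epsilon/(4|B_{ji}|)\le\epsilon/2$, and~\eqref{eqn:M} divided by $\lambda$ reads
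\[
\frac{D_{ii}^2}{s_i^2}-1=\frac{M_{ji}}\lambda-\frac{\alpha_i}\lambda\sum_kE_{ki}^2-\sum_lE_{jl}^2 .
\]
This proves bullet 3.

Let $\mathcal S$ be the set of matrices listed in bullet 1. Taking $\epsilon=0$ shows that $\mathcal S$ contains every critical point with $\lambda_{\min}(\nabla^2g)\ge-\tau$. This proves bullet 2 and shows that all local minima lie in $\mathcal S$. A global minimum exists, because $g(B)\ge\sum_j\big[\lambda(\norm{b_j}^2-1)^2-\beta_{\max}\norm{b_j}^4\big]$ tends to infinity with $\norm B$. That minimum lies in $\mathcal S$, and $g$ is constant on $\mathcal S$ because it is invariant under permutations and sign changes of the rows. This proves bullet 1.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The orthogonal change of variables $B\mapsto B{\Bs}^\top$ preserves distances, gradient norms and Hessian eigenvalues. So we may assume $\Bs=\Id$ and $G=g$, with $\alpha,\beta$ as in Theorem~\ref{thm:formula}. Since $\lambda\ge\alpha_{\max}$ and $\mu\le1$, we have $s_i\le13/12$ and
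\[
\eta=\Big(1-\frac\mu{12}\Big)\alpha_{\min}\ge2|\hs|\as_{\min},\qquad
\tau=\frac{\mu\eta}{12d}\ge\tau_0,\qquad
\epsilon_1\ge\tau_0\sqrt{\frac{11}{48\kappa^\star d}}\ge\epsilon_0 .
\]
Bullets 1 and 2 now follow from Theorem~\ref{thm:general}. If $\epsilon\le\epsilon_0$, then $\epsilon\le\eta/12$, and its third bullet gives
\[
\big||D_{ii}|-s_i\big|\le s_i\Big|\frac{D_{ii}^2}{s_i^2}-1\Big|\le\frac{13}{12}\Big(\frac\epsilon{2\lambda}+\frac{2\epsilon^2}{\eta^2}\Big)\le\frac\epsilon\eta .
\]
Replace $D_{ii}$ by the nearer of $\pm s_i$ and move the difference into $E$. Each row of $E$ then has norm at most $2\epsilon/\eta\le\epsilon/(|\hs|\as_{\min})\le\epsilon/\epsilon_0$, which proves bullet 3 in this case.

Finally let $\epsilon>\epsilon_0$. A row with $\norm{b_j}\ge2$ has $M_{ji}\ge\lambda(\frac{11}{12}\norm{b_j}^2-1)\ge\lambda$ for all $i$, and so $4\lambda\norm{b_j}\le\epsilon$ by~\eqref{eqn:derivatives}. Each row of $B$ is therefore within $4+\epsilon/\lambda\le5\epsilon/\epsilon_0$ of the corresponding row of any global minimum.
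\end{proof}

\section{Conclusion}

The landscape theorem of Ge, Lee and Ma reduces to the inequality $M_{ji}\ge\eta/4$ at the light entries. Each hypothesis has a visible role: $\beta_i>0$ makes the rows sparse, $\beta_i<\alpha_i$ keeps them in different columns, and $\beta_i<\lambda$ keeps the objective bounded below. The results of~\cite{GLM} on finite samples and non-orthogonal weights are derived there from the landscape theorem, and we have not revisited those derivations. We also do not know the best dependence of $\epsilon_0$ on $d$. For fixed $\sigma,\mu,\lambda$ and equal weights, it lies between order $d^{-3/2}$, by Theorem~\ref{thm:main}, and order $d^{-1/2}$, by Appendix~\ref{sec:example}.

\appendix
\section{Examples Showing That the Corrections Are Needed}\label{sec:example}

This section supports the claims of Section~\ref{sec:compare} and is not used in the proofs. Let $d\ge4$, $\Bs=\Id$ and $\as=\one$, so that all $\alpha_i$ equal $\alpha=\sqrt6|\hs|$ and all $\beta_i$ equal $\beta=\mu\alpha/12\le\alpha/12$. At $B=t\one\one^\top$ with $t>0$, every $M_{ji}$ equals $m=(\lambda d+\alpha(d-1)-\beta)t^2-\lambda$. Differentiating the gradient in~\eqref{eqn:derivatives} gives
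\[
\nabla^2g(B)[V,V]=\big(4m-8(\alpha+\beta)t^2\big)\norm V_F^2+8t^2\big(\alpha\norm{V^\top\one}^2+\lambda\norm{V\one}^2\big).
\]

\paragraph{Dependence on $\hs$.} Choose $t$ so that $m=0$. Then $t^2\le1/d$, and $B$ is a saddle point whose smallest Hessian eigenvalue is $-8(\alpha+\beta)t^2\ge-22|\hs|/d$. So the curvature threshold must shrink with $|\hs|$, and its order $1/d$ cannot be improved. The lower bound on $\lambda$ must also grow with $|\hs|$: if $\beta>\lambda$, then $g(te_1e_1^\top)\to-\infty$ as $t\to\infty$.

\paragraph{The upper bound on $\epsilon$.} Choose $t$ so that $m=2(\alpha+\beta)t^2$, that is,
\[
t^2=\frac{\lambda}{\lambda d+\alpha(d-3)-3\beta}\le\frac1d .
\]
The Hessian is then positive semidefinite. The gradient $4mt\,\one\one^\top$ has spectral and Frobenius norm $\epsilon=8(\alpha+\beta)t^3d\le22|\hs|/\sqrt d$. Yet all entries of $B$ are at most $d^{-1/2}$, so any decomposition $B=PD+E$ with $|D_{ii}|\ge1/2$ has $|E|_\infty\ge1/2-d^{-1/2}$. Letting $d\to\infty$ shows that $|E|_\infty=O(\epsilon/(|\hs|\as_{\min}))$ cannot hold for all $\epsilon$ with a constant independent of $d$.

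\end{document}
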